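# The Complexity of Optimal Partitioning for Neural Network Robustness Certification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partitioning the input uncertainty set tightens the convex relaxations used to certify ReLU networks. This paper determines how closely an efficient algorithm can compete with the best partition. For a network of any depth with $n$ neurons, we construct at most $(2n+1)^p$ subproblems whose linear programming bound matches, to any accuracy, that of every partition into $p$ convex parts. The construction takes polynomial time for each fixed $p$. We then prove that $n^{\Omega(p)}$ subproblems are necessary unless $\mathrm P=\mathrm{NP}$. Specifically, for every $p\ge2$, it is NP-hard to distinguish networks for which $p$ parts remove the entire relaxation error from networks for which $n^{\gamma(p-1)}$ subproblems remove none of it, where $\gamma>0$ is an absolute constant. This holds for two ReLU layers, $\ell_\infty$ uncertainty and polynomially bounded weights, and it allows arbitrary convex parts as well as branching on hidden neurons. As a consequence, the least number of parts needed for a certificate is NP-hard to approximate within a factor of $2^{n^\gamma}$.

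## I. Introduction

A neural network that steers a vehicle or dispatches power must behave safely when its measurements are perturbed. Robustness certification provides this assurance by proving that every input in an uncertainty set produces a safe output. Exact certification is intractable for ReLU networks [3], so practical methods bound the output using a linear program (LP) [4], [5] or a semidefinite program (SDP) [6]. When the bound is too loose, the problem is divided and each piece is relaxed separately. The cost of the certificate is then governed by the number of pieces, which makes the choice of the division a central design problem.

### A. Partition-Based Certification

Anderson, Ma, Li and Sojoudi [1] asked which partition with a prescribed number of parts gives the best LP bound, beginning with two parts. For one-layer networks, they found the cut along a row of the weight matrix that minimizes an upper estimate of the error. They later showed that minimizing the actual error over coarse partitions along such rows is NP-hard [2]. The branching rules used in verifiers are heuristic or learned [7]–[9], and [10] compares the numbers of parts required by different relaxations. None of these works gives a guarantee relative to the best convex partition. Nor do they exclude an algorithm that matches it with slightly more parts.

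Strong inapproximability results are known for two related problems: finding small trees that branch on the variables of a binary program [11], and finding short resolution proofs [12]. Those results restrict the form of each step. Here, a part may be any convex set.

### B. Contributions

We show that an efficient algorithm needs $n^{\Theta(p)}$ subproblems to match the best $p$-part partition.

1. For networks of any depth, we give a branching scheme that matches every $p$-part convex partition using at most $(2n+1)^p$ subproblems. At most $(2n+1)^{p-1}$ of them are feasible (Theorem 1).
2. For two-layer networks and every $p\ge2$, we prove that no polynomial-time scheme achieves this with $n^{\gamma(p-1)}$ subproblems unless $\mathrm P=\mathrm{NP}$ (Theorem 2 and Corollary 1). The obstruction also applies to input partitioning with layerwise multi-neuron and SDP relaxations.
3. For one-layer networks, we prove unconditionally that the exponent $p-1$ is optimal among schemes that cut along rows of the weight matrix. We also show that optimal partitioning contains graph coloring (Propositions 2 and 3).

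### C. Organization

Sections II and III fix the notation and state the partitioning problem. Section IV develops the branching scheme, and Section V proves the lower bound. Section VI treats one-layer networks, and Section VII concludes.

## II. Notations

We write $[m]=\{1,\dots,m\}$ and $\operatorname{ReLU}(\tau)=\max\{0,\tau\}$, applied to vectors coordinatewise. For a vector $x$ and an index set $S$, we write $x(S)=\sum_{i\in S}x_i$. A *box* is a product of compact intervals. The supremum of the empty set is $-\infty$. All inputs to algorithms are rational.

## III. Problem Statement

### A. Network Description

A $K$-layer ReLU network is given by

$$z^{[0]}=x,\qquad \hat z^{[k]}=W^{[k-1]}z^{[k-1]}+b^{[k-1]},\qquad z^{[k]}=\operatorname{ReLU}(\hat z^{[k]}),\qquad k\in[K].$$

Number its neurons $1,\dots,n$ layer by layer, and let $\hat z_i$ and $z_i$ denote the preactivation and activation of neuron $i$. The input uncertainty set $\mathcal X$ is a nonempty polytope described by linear inequalities. Given a vector $c$, certification requires an upper bound on

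$$f^*=\max_{x\in\mathcal X}c^\top z^{[K]}(x).$$

### B. Relaxed Network Constraints

For $l\le u$, let $\Delta(l,u)$ be the convex hull of the graph of $\operatorname{ReLU}$ over $[l,u]$. For a convex set $\mathcal P\subseteq\mathcal X$ and a box $B=\prod_{i=1}^n[l_i,u_i]$, define

$$\mathcal N(\mathcal P,B)=\{(x,z):x\in\mathcal P,\ (\hat z_i,z_i)\in\Delta(l_i,u_i)\text{ for all }i\in[n]\}.$$

Here each $\hat z_i$ is the given affine function of the preceding layer. The set $\mathcal N(\mathcal P,B)$ can only shrink when $\mathcal P$ or $B$ shrinks.

Let $B^0$ be the box of preactivation bounds obtained from $\mathcal X$ by interval arithmetic. A *cell* is a pair $(\mathcal P,B)$ with $\mathcal P\subseteq\mathcal X$ convex and $B\subseteq B^0$. Its intervals are tightened layer by layer. The new endpoints for a neuron in layer $k$ are the infimum and supremum of its preactivation subject to three conditions: $x\in\mathcal P$, the relaxed constraints of earlier layers with their new intervals, and $\hat z^{[k]}\in B^{[k]}$. The symbol $B^{[k]}$ denotes the factor of $B$ belonging to layer $k$.

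If $\tilde B$ is the resulting box, the *value* of the cell is

$$\hat f^*(\mathcal P,B)=\sup\{c^\top z^{[K]}:(x,z)\in\mathcal N(\mathcal P,\tilde B)\}.$$

The value is $-\infty$ if any of these programs is infeasible.

For $B=B^0$, the conditions $\hat z^{[k]}\in B^{[k]}$ are redundant. In this case we write $\hat f^*(\mathcal P)$ for the value and $[l_i(\mathcal P),u_i(\mathcal P)]$ for the tightened intervals.

*Remark 1.* For $K=1$, these intervals are exact, and $\hat f^*(\mathcal P)$ is the LP bound of [1]. For deeper networks, computing exact intervals is itself NP-hard, so we use the intervals computed by linear programming. The lower bound for input partitions holds under either convention (Remark 2).

### C. Optimal Partitioning Problem

**Definition 1 (Optimal $p$-part bound).** Let $v_p$ be the infimum of $\max_{j\in[p]}\hat f^*(\mathcal P_j)$ over all convex sets $\mathcal P_1,\dots,\mathcal P_p$ whose union is $\mathcal X$.

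The parts may overlap, so $v_p$ is at least as tight as the bound of any $p$-part convex partition. Verifiers also branch on hidden neurons, and the next definition includes that operation.

**Definition 2 (Branched cover).** A *branched cover* is a finite family of cells $(\mathcal P_j,B_j)$ such that $\bigcup_j\mathcal P_j\times B_j=\mathcal X\times B^0$. Its *value* is the largest value of its cells.

Every true evaluation of the network is feasible for some cell, so the value is at least $f^*$. A convex input partition is a branched cover with $B_j=B^0$ for all $j$.

A *branching tree* starts from $(\mathcal X,B^0)$ and repeatedly splits a cell into two closed sides, using either a hyperplane in the input space or a threshold on one preactivation. Its leaves also form a branched cover. We ask how many cells an efficient algorithm needs in order to attain $v_p$.

## IV. Competitive Partitioning

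In this section, we match $v_p$ without finding a partition that attains it. The guiding observation is that a region lying beyond the preactivation bounds of one part is covered by the other $p-1$ parts. Such a region can be handled recursively and removed.

Removing an end of an interval after a successful test is known as *shaving* [13], [14]. The recursion on the number of parts resembles Wigderson's coloring algorithm [15]. Our contribution is the guarantee relative to all convex partitions.

### A. Stability of the LP Relaxation

Thresholds will be found by bisection, so we first control the effect of small errors in the intervals. Fix $\eta\in(0,1)$. Let $\Gamma\ge1$ bound the $\ell_1$ norms of $c$ and of all rows of the weight matrices, and set

$$\varepsilon_0=\frac{\eta}{2\Gamma(5\Gamma)^n},\qquad \varepsilon_i=(5\Gamma)^i\varepsilon_0.$$

A box $B$ *fits* a nonempty convex set $\mathcal P$ *up to* $i$ if

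$$[l_j,u_j]\subseteq[\,l_j(\mathcal P)-2\Gamma\varepsilon_{j-1},\ u_j(\mathcal P)+2\Gamma\varepsilon_{j-1}\,]\quad\text{for all }j\le i.$$

**Lemma 1 (Stability).** *Suppose that $B$ fits $\mathcal P$ up to $i$, and let $(x,z)\in\mathcal N(\mathcal P,B)$. If $i<n$, then $\hat z_{i+1}$ is within $\Gamma\varepsilon_i$ of $[l_{i+1}(\mathcal P),u_{i+1}(\mathcal P)]$. If $i=n$, then $c^\top z^{[K]}\le\hat f^*(\mathcal P)+\eta/2$.*

*Proof.* Keeping $x$ fixed, we construct activations $z'_1,\dots,z'_i$ such that

$$(\hat z'_j,z'_j)\in\Delta(l_j(\mathcal P),u_j(\mathcal P)),\qquad |z'_j-z_j|\le\varepsilon_j.$$

Suppose that this has been done for the neurons before $j$. The definitions of the tightened intervals and of $\Gamma$ give

$$\hat z'_j\in[l_j(\mathcal P),u_j(\mathcal P)],\qquad |\hat z'_j-\hat z_j|\le\Gamma\varepsilon_{j-1}.\tag{1}$$

Write $(\hat z_j,z_j)$ as a convex combination of points on the ReLU graph over $[l_j,u_j]$. Move each point along the graph to the nearest argument in $[l_j(\mathcal P),u_j(\mathcal P)]$. This produces $(\alpha,\beta)\in\Delta(l_j(\mathcal P),u_j(\mathcal P))$ within $2\Gamma\varepsilon_{j-1}$ of $(\hat z_j,z_j)$ in each coordinate. In particular, $|\hat z'_j-\alpha|\le3\Gamma\varepsilon_{j-1}$.

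The upper and lower boundaries of $\Delta$ are graphs of 1-Lipschitz functions. Hence there is an admissible $z'_j$ with $|z'_j-\beta|\le3\Gamma\varepsilon_{j-1}$, and therefore $|z'_j-z_j|\le5\Gamma\varepsilon_{j-1}=\varepsilon_j$.

The first conclusion is (1) with $j=i+1$. The second follows because $(x,z')$ is feasible for $\hat f^*(\mathcal P)$ and $\Gamma\varepsilon_n=\eta/2$. ∎

### B. Recursive Shaving Scheme

Fix a target $v$. The procedure $\mathrm{Shave}(B,r)$ either fails or returns a family of boxes covering $B$.

1. If $r=0$, return $\{B\}$ when $\mathcal N(\mathcal X,B)=\emptyset$, and fail otherwise.
2. For $i=1,\dots,n$, update the interval $[l_i,u_i]$ of $B$ as follows.
   - Set $(\alpha,\beta)=(l_i,u_i)$.
   - While $\beta-\alpha>\varepsilon_0$, let $\theta=(\alpha+\beta)/2$ and call $\mathrm{Shave}(B',r-1)$, where $B'$ is $B$ with its $i$th interval replaced by $[\theta,u_i]$. Set $\beta=\theta$ after a success and $\alpha=\theta$ after a failure.
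   - Keep the boxes returned by the last successful call, if there was one, and replace $u_i$ by $\beta$.
   - Apply the mirror image of these steps to the lower endpoint.
3. If $c^\top z^{[K]}\le v+\eta/2$ throughout $\mathcal N(\mathcal X,B)$, return the current box $B$ together with all kept boxes. Otherwise, fail.

The boxes returned by a successful call are the leaves of a tree of preactivation splits. Each defines a cell of value at most $v+\eta/2$.

**Lemma 2 (Success of shaving).** *Let $\mathcal P_1,\dots,\mathcal P_p$ be convex sets with union $\mathcal X$ and $\hat f^*(\mathcal P_j)\le v$ for all $j$. Call $\mathcal P_j$ active in $B$ if $\mathcal N(\mathcal P_j,B)\ne\emptyset$. If at most $r$ parts are active in $B$, then $\mathrm{Shave}(B,r)$ succeeds.*

*Proof.* We use induction on $r$. The case $r=0$ follows from

$$\mathcal N(\mathcal X,B)=\bigcup_j\mathcal N(\mathcal P_j,B).\tag{2}$$

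Let $r\ge1$. We claim that after neuron $i$ has been processed, the current box fits every active part up to $i$. This is vacuous for $i=0$.

Let $\mathcal P$ be active after neuron $i$ has been processed. It was then active at all earlier times, since the box only shrinks. Let $B$ be the box just before neuron $i$ is processed. It fits $\mathcal P$ up to $i-1$, so Lemma 1 shows that every point of the nonempty set $\mathcal N(\mathcal P,B)$ satisfies

$$\hat z_i\le u^*:=u_i(\mathcal P)+\Gamma\varepsilon_{i-1}.$$

In particular, $l_i\le u^*$. If $\theta>u^*$, then $\mathcal P$ is inactive in $B'$. At most $r-1$ parts are active there, so the recursive call succeeds. Thus $\alpha\le u^*$ throughout the bisection, and the new upper endpoint is at most

$$u^*+\varepsilon_0\le u_i(\mathcal P)+2\Gamma\varepsilon_{i-1}.$$

The same argument applies to the lower endpoint, which proves the claim.

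The final box therefore fits every active part up to $n$. By (2) and Lemma 1, it passes the test in Step 3. ∎

**Theorem 1 (Competitive partitioning).** *Given a certification problem of bit length $L$ with $n$ neurons, an integer $p\ge1$ and $\eta\in(0,1)$, one can compute in time $(L+\log(1/\eta))^{O(p)}$ a branching tree of value at most $v_p+\eta$. The tree splits only on preactivations. It has at most $(2n+1)^p$ leaves, of which at most $(2n+1)^{p-1}$ are feasible.*

*Proof.* We may assume that $\eta$ is a power of $1/2$. By Lemma 2, $\mathrm{Shave}(B^0,p)$ succeeds whenever $v>v_p$. Interval arithmetic supplies numbers strictly below and strictly above $v_p$. Bisect between them, lowering the upper number after a success and raising the lower number after a failure. The lower number never exceeds $v_p$. We thus obtain a successful call with $v\le v_p+\eta/2$, and its tree has value at most $v_p+\eta$.

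Let $T_r$ be the largest number of boxes returned at level $r$. Then $T_0\le1$ and $T_r\le1+2nT_{r-1}$, so $T_p\le(2n+1)^p$. The number of feasible boxes obeys the same recursion with initial value zero, and is at most $(2n+1)^{p-1}$.

Every bisection has length polynomial in $L+\log(1/\eta)$, and the recursion has depth $p$. Each call solves one LP, whose bit length is polynomial in $p$, $L$ and $\log(1/\eta)$. This gives the running time. ∎

For a one-layer network, the feasible leaves are input polytopes cut out along rows of the weight matrix. Thus $2n+1$ efficiently computable parts match the best two-part partition, even when that partition uses an arbitrary hyperplane.

## V. Hardness of Optimal Partitioning

In this section, we show that the exponent in Theorem 1 must grow linearly with $p$. We reduce from Exact Cover, which is NP-complete [16]. An instance consists of sets $C_1,\dots,C_m\subseteq[m']$. It is *solvable* if some subfamily contains every element exactly once. Fix $p\ge2$, and add empty sets so that $m\ge\max\{m',p,200\}$.

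### A. Blocking Sets in Labeled Graphs

All graphs in this section are directed and acyclic. Each has a designated entrance with no incoming edges and a designated exit with no outgoing edges. A *route* is a path from the entrance to the exit.

The next two lemmas are gap constructions of the kind studied for minimum monotone satisfying assignment [17]–[19]. They use polynomial fingerprints, the Johnson counting argument, and disperser amplification in the spirit of [18]. Polynomial evaluation also drives recent gap reductions for lattice problems; see [20]. We prove the versions needed here and claim no novelty for this step.

**Lemma 3 (Tagged graph).** *In time polynomial in $m$, one can construct a graph $G_0$ in which each edge carries one of at most $16m^{33}$ tags. If the instance is solvable, some route uses at most $4m^{17}$ distinct tags. Otherwise, every route uses more than $100m^{20}$ distinct tags.*

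*Proof.* Choose a prime $q\in[2m^{16},4m^{16}]$, and define the following polynomials over $\mathbb F_q$:

$$A_i(X)=\sum_{j\in C_i}X^j,\qquad A_*(X)=\sum_{j\in[m']}X^j.$$

Since $q>m$, the instance is solvable exactly when $\sum_i\beta_iA_i=A_*$ for some $\beta\in\{0,1\}^m$.

For each $(h,h')\in\mathbb F_q^2$, construct a *stage* with vertices $(i,\tau,\tau')\in\{0,\dots,m\}\times\mathbb F_q^2$ and edges

$$(i-1,\tau,\tau')\to\big(i,\ \tau+\beta A_i(h),\ \tau'+\beta A_i(h')\big),\qquad\beta\in\{0,1\}.$$

Its entrance is $(0,0,0)$ and its exit is $(m,A_*(h),A_*(h'))$. Subdivide every edge entering $(i,\tau,\tau')$ into two edges, tagged $(i,h,\tau)$ and $(i,h',\tau')$. Connect all stages in series to obtain $G_0$. There are at most $mq^2\le16m^{33}$ tags. If a solution $\beta$ exists, following it in every stage uses at most $mq\le4m^{17}$ tags.

Now suppose that the instance is unsolvable and that some route uses at most $100m^{20}\le m^{21}/2$ tags. A *state* is a pair $(i,A)$, where $A$ is a subset sum of $A_1,\dots,A_i$. Its *support* is the set of $h$ for which the tag $(i,h,A(h))$ occurs on the route. Call a state *heavy* if it is $(0,0)$ or its support has at least $m^{11}$ elements. Call it *light* otherwise.

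Distinct polynomials of degree at most $m$ agree at no more than $m$ points, so two distinct states share at most $m$ tags. Any $m^{10}$ heavy states other than $(0,0)$ would therefore account for at least

$$m^{21}-\binom{m^{10}}2m>m^{21}/2$$

tags on the route. Hence there are at most $m^{10}$ heavy states in total.

In stage $(h,h')$, the route determines a sequence of states starting at $(0,0)$. Both $h$ and $h'$ belong to the support of every later state in this sequence. The last state $(m,A)$ is light. Indeed, all tags of level $m$ on the route have the form $(m,g,A_*(g))$, and $A\ne A_*$, so the support has at most $m$ elements.

Assign $(h,h')$ to the first light state in its sequence. Each heavy state has at most two successors, so at most $2m^{10}$ states receive an assignment. Each receives fewer than $m^{22}$ pairs. Thus $q^2<2m^{32}$, contrary to the choice of $q$. ∎

We next turn a route with few tags into $p$ routes with disjoint labels. In a graph whose edges carry at most one label each, a set $U$ of labels is *blocking* if every route contains a label from $U$.

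**Lemma 4 (Blocking gap).** *In time polynomial in $m$, one can construct a graph $G$ with a label set $\Omega$ of size $N\ge m^2$ such that:*

1. *No set of at most $p-1$ labels is blocking.*
2. *If the instance is solvable, there are pairwise disjoint sets $Z_1,\dots,Z_p\subseteq\Omega$, each containing all labels of some route.*
3. *If the instance is unsolvable, every set of at least $N/m$ labels is blocking.*

*Proof.* Choose a prime $Q\in[8m^{19},16m^{19}]$, and let $\Omega=\mathbb F_Q^3$ and $N=Q^3$. To each pair $(j,\lambda)$, where $j\in[p]$ and $\lambda$ is a tag, assign a different plane of the form

$$S_{j,\lambda}=\{\omega\in\Omega:\omega_1+\alpha\omega_2+\beta\omega_3=0\}.$$

There are enough planes because $16m^{34}\le Q^2$. Each has $Q^2$ points, and any two share exactly $Q$ points.

For $S=\{\omega^1,\dots,\omega^\ell\}\subseteq\Omega$ and an integer $r\ge0$, define the *filter* $F(S,r)$ as follows. Its vertices are the pairs $(i,k)$ with $0\le i\le\ell$ and $0\le k\le r$, together with an exit. Its entrance is $(0,0)$. It has an edge $(i-1,k)\to(i,k)$ labeled $\omega^i$, an unlabeled edge $(i-1,k)\to(i,k+1)$ when $k<r$, and an unlabeled edge from each $(\ell,k)$ to the exit. The filter can be traversed while avoiding $U$ exactly when $|S\cap U|\le r$.

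Set $r=4m^{18}Q$ and take $p$ copies of $G_0$. In copy $j$, replace each edge tagged $\lambda$ by a copy of $F(S_{j,\lambda},r)$. Connect these $p$ graphs and the filter $F(\Omega,p-1)$ in parallel to obtain $G$. The last filter gives the first property.

For the second property, let $\mathcal T$ be the tag set of a route in $G_0$ with $|\mathcal T|\le4m^{17}$. Define

$$Y_j=\bigcup_{\lambda\in\mathcal T}S_{j,\lambda},\qquad Z_j=Y_j\setminus\bigcup_{j'\ne j}Y_{j'}.$$

The sets $Z_j$ are disjoint, and $|S_{j,\lambda}\setminus Z_j|\le p|\mathcal T|Q\le r$ for every $\lambda\in\mathcal T$. Hence copy $j$ has a route whose labels all lie in $Z_j$.

For the third property, suppose that a route avoids a set $U$ with $|U|\ge N/m$. Since $|U|>p-1$, the route passes through some copy $j$. By Lemma 3, there are $\Lambda=100m^{20}$ distinct planes $S_{j,\lambda}$ that each meet $U$ in at most $r$ points. Let $\kappa(\omega)$ count how many of these planes contain $\omega$.

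For uniform $\omega\in\Omega$, membership in distinct planes is pairwise independent. Thus $\kappa$ has mean $\Lambda/Q$ and variance at most $\Lambda/Q$. Its average over $U$ is at most $\Lambda rm/N\le\Lambda/(2Q)$. Jensen's inequality on $U$ gives

$$\frac{\Lambda}{Q}\ge\operatorname{Var}(\kappa)\ge\frac1m\left(\frac{\Lambda}{2Q}\right)^2.$$

This implies $\Lambda\le4mQ\le64m^{20}$, a contradiction. ∎

### B. Network Construction

Let $G=(V,E)$ be the graph of Lemma 4, with entrance $v_{\rm in}$ and exit $v_{\rm out}$. Set

$$D=20N^3|V|,\qquad M=10N^2|V|D,\qquad R=2N|V|D,$$

so that $D^2=2MN$. The input is $x=(\zeta,\xi)$, and the uncertainty set is the $\ell_\infty$ ball

$$\mathcal X=[0,2]^\Omega\times[-1,1]^{(V\cup E)\times[M]}.$$

We call $(\xi_{a,k})_{k\in[M]}$ the *block* of $a\in V\cup E$. The first layer consists of the neurons $s_\omega$ and the summands of $y_a$, where

$$s_\omega=\operatorname{ReLU}\big(p\zeta_\omega-\zeta(\Omega)\big),\qquad y_a=\sum_{k=1}^M\operatorname{ReLU}(\xi_{a,k}).$$

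For an edge $e$, let $s_e=s_\omega$ if $e$ has label $\omega$, and let $s_e=0$ if $e$ is unlabeled. The second layer has the preactivations

$$\hat z_\circ=1+y_{v_{\rm in}}-y_{v_{\rm out}},\qquad \hat z_e=y_{v'}-y_v+y_e-Rs_e\quad\text{for }e=(v,v')\in E.\tag{3}$$

The objective is $c^\top z^{[2]}=-z_\circ-\sum_ez_e$. Relaxed activations are nonnegative, so every cell has value at most $0$. All weights and biases are integers of magnitude at most $R\le n$.

**Proposition 1 (Exact partition).** *The network satisfies $f^*=-1$. If the instance is solvable, then $p-1$ hyperplane cuts partition $\mathcal X$ into $p$ convex parts, each of value at most $-1$.*

*Proof.* Consider a true or relaxed point at which $s_e=0$ on every edge of some route. Summing (3) along the route gives

$$z_\circ+\sum_{e\in E}z_e\ \ge\ \hat z_\circ+\sum_{e\in\text{route}}\hat z_e\ =\ 1+\sum_{e\in\text{route}}y_e\ \ge\ 1.\tag{4}$$

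At a true point, $s_\omega>0$ requires $\zeta_\omega>\zeta(\Omega)/p$. This holds for at most $p-1$ labels, which do not form a blocking set. Hence (4) applies and $f^*\le-1$. Equality holds at $x=0$.

In the solvable case, the sets $Z_j$ are disjoint, so every input satisfies $p\,\zeta(Z_j)\le\zeta(\Omega)$ for some $j$. Let $\mathcal P_j$ consist of the inputs for which $j$ is the first such index. These sets are convex and are obtained by testing the first $p-1$ inequalities in order.

On $\mathcal P_j$, the preactivation of $s_\omega$ is nonpositive for every $\omega\in Z_j$. The relaxation therefore forces these activations to vanish, and (4) gives $\hat f^*(\mathcal P_j)\le-1$. ∎

### C. Relaxation Error on Large Convex Parts

We now show that, in the unsolvable case, every convex part that is large under a fixed distribution has value $0$.

Draw $p-1$ labels independently and uniformly from $\Omega$, and let $\zeta\in\{0,1\}^\Omega$ be the indicator of the set drawn. Independently, let the coordinates of $\xi$ be independent uniform signs. Write $X=(\zeta,\xi)$ for this random input.

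**Lemma 5 (Balancing distribution).** *Suppose that the instance is unsolvable. If $\mathcal P\subseteq\mathcal X$ is convex and $\Pr(X\in\mathcal P)\ge2m^{-(p-1)}$, then there is a finitely supported distribution $\nu$ on $\mathcal P$ such that*

$$\mathbb E_{x\sim\nu}\,\hat z^{[2]}(x)=0.$$

*Proof.* Let $\mathcal A$ be the event $X\in\mathcal P$, and set $\bar s=\mathbb E[s(X)\mid\mathcal A]$. We find a blocking set, use it to choose a target $y^*$ that makes (3) vanish, and then realize $(\bar s,y^*)$ as an expectation.

*Step 1: A blocking set.* Define

$$U=\{\omega\in\Omega:\Pr(\zeta_\omega=1\mid\mathcal A)\ge1/(2N)\}.$$

By a union bound, all drawn labels belong to $U$ with conditional probability at least $1/2$. Hence

$$(|U|/N)^{p-1}\ge\Pr(\mathcal A)/2\ge m^{-(p-1)},$$

and $U$ is blocking by Lemma 4. A drawn label has $1\le s_\omega(X)\le p$, and any other label has $s_\omega(X)=0$. Thus $0\le\bar s_\omega\le p$ for all $\omega$, and $\bar s_\omega\ge1/(2N)$ for $\omega\in U$.

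*Step 2: A target vector.* Choose a topological numbering $o\colon V\to\{0,\dots,|V|-1\}$ with $v_{\rm in}$ first and $v_{\rm out}$ last. Let $\sigma_v=0$ if $v$ can be reached from $v_{\rm in}$ while avoiding $U$, and let $\sigma_v=1$ otherwise. In particular, $\sigma_{v_{\rm out}}=1$. Define

$$y^*_v=(|V|-o(v))D+\sigma_v\big((|V|-1)D+1\big),\qquad y^*_e=y^*_v-y^*_{v'}+R\bar s_e\quad\text{for }e=(v,v').$$

Since $y^*_{v_{\rm out}}=y^*_{v_{\rm in}}+1$, all expressions in (3) vanish at $(s,y)=(\bar s,y^*)$.

For every vertex, $D\le y^*_v\le2|V|D$. For an edge $(v,v')$, we have $y^*_v-y^*_{v'}\ge D$ unless $\sigma_v=0$ and $\sigma_{v'}=1$. In that case, the difference is at least $D-|V|D$. The edge then has a label in $U$, so $R\bar s_e\ge|V|D$. Using $p\le N$ for the upper bound, we obtain

$$D\le y^*_a\le4N^2|V|D\le(M-D)/2\qquad\text{for all }a\in V\cup E.\tag{5}$$

*Step 3: Distributions surrounding the target.* Note that $\ln(1/\Pr(\mathcal A))\le m^2\le N$. Suppose that a random variable $S$ satisfies $\mathbb Ee^{\theta S}\le e^{\theta^2M/2}$ for all $\theta>0$. Jensen's inequality gives

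$$\theta\,\mathbb E[S\mid\mathcal A]\le\ln\frac{\mathbb Ee^{\theta S}}{\Pr(\mathcal A)}\le\frac{\theta^2M}{2}+N.$$

Taking $\theta=\sqrt{2N/M}$ yields

$$\mathbb E[S\mid\mathcal A]\le\sqrt{2MN}=D.\tag{6}$$

For $J\subseteq V\cup E$, let $O_J$ consist of $\zeta$ and all blocks outside $J$. On the event $\mathcal A$, define

$$X^J=\mathbb E[X\mid\mathcal A,O_J].$$

This is an average of finitely many points of $\mathcal P$, so it belongs to $\mathcal P$. It agrees with $X$ outside the blocks in $J$. In particular, $\mathbb E[s(X^J)\mid\mathcal A]=\bar s$. Let $y^J=\mathbb E[y(X^J)\mid\mathcal A]$.

If $a\notin J$, then $y_a(X^J)=\frac12\big(M+\sum_k\xi_{a,k}\big)$. Applying (6) to $S=-\sum_k\xi_{a,k}$ gives $y^J_a\ge(M-D)/2$.

If $a\in J$, let $\chi_k\in\{0,1\}$ indicate whether $\mathbb E[\xi_{a,k}\mid\mathcal A,O_J]>0$. Set $\chi_k=0$ for values of $O_J$ that are incompatible with $\mathcal A$. Each $\chi_k$ is a function of $O_J$, and therefore

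$$y^J_a=\mathbb E[S\mid\mathcal A],\qquad\text{where }S=\sum_k\chi_k\xi_{a,k}.$$

Given $O_J$ alone, $S$ is a sum of at most $M$ independent uniform signs. Hence (6) applies and gives $y^J_a\le D$. By (5),

$$y^J_a\le y^*_a\ \text{ for }a\in J,\qquad y^J_a\ge y^*_a\ \text{ for }a\notin J.\tag{7}$$

*Step 4: Mixing.* The vector $y^*$ lies in the convex hull of the vectors $y^J$. Otherwise, some $w$ would satisfy $w^\top(y^J-y^*)<0$ for every $J$, and the choice $J=\{a:w_a<0\}$ would contradict (7).

Let $\nu$ be the corresponding mixture of the laws of $X^J$ given $\mathcal A$. Then $\mathbb E_\nu s=\bar s$ and $\mathbb E_\nu y=y^*$. Since (3) is affine in $(s,y)$, the conclusion follows from Step 2. ∎

### D. Hardness Bound

**Theorem 2 (Hardness of optimal partitioning).** *There is an absolute constant $\gamma>0$ with the following property. Given an Exact Cover instance and an integer $p\ge2$, one can construct a two-layer ReLU network with $n$ neurons, an $\ell_\infty$ ball $\mathcal X$ and an objective with $f^*=-1$. The construction takes time polynomial in $p$ and the instance size, and all weights are integers of magnitude at most $n$. Moreover:*

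1. *If the instance is solvable, some $p$-part partition obtained by $p-1$ hyperplane cuts has value $-1$.*
2. *If the instance is unsolvable, every branched cover with at most $n^{\gamma(p-1)}$ cells has value $0$, as does the unpartitioned LP.*

*Proof.* Use the network of Section V-B. Proposition 1 gives the first assertion.

For the second, consider a branched cover $\{(\mathcal P_j,B_j)\}$ with at most $m^{p-1}/2$ cells. Lemma 5 applied to $\mathcal X$ shows that $0$ is an average of true second-layer preactivation vectors. Hence $(\hat z^{[1]}(x),0)\in B^0$ for every $x\in\mathcal X$. It follows that $\mathcal X$ is covered by the convex sets

$$\mathcal P'_j=\{x\in\mathcal P_j:\hat z^{[1]}(x)\in B_j^{[1]}\},\qquad\text{for those $j$ with }0\in B_j^{[2]}.$$

One of these sets has probability at least $2m^{-(p-1)}$. Let $\nu$ be the distribution on it given by Lemma 5, and consider the point

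$$(x,z^{[1]},z^{[2]})=\big(\mathbb E_\nu x,\ \mathbb E_\nu z^{[1]}(x),\ 0\big).\tag{8}$$

By convexity, its input belongs to $\mathcal P_j$ and it satisfies the tightened first-layer constraints of the cell. Its second-layer preactivation vector is $0\in B_j^{[2]}$. Every tightened second-layer interval therefore contains $0$, and (8) is feasible. The cell has value $0$, and so does the cover.

Finally, $n\le m^C$ for an absolute constant $C$. With $\gamma=1/(2C)$, we have $n^{\gamma(p-1)}\le m^{(p-1)/2}\le m^{p-1}/2$. ∎

Take the safe set to be $\{c^\top z^{[2]}\le-1/2\}$. Every network in Theorem 2 is then robust, so the hardness comes entirely from choosing the partition. A partition or tree is *certifying* if its value meets the safety threshold. Let $p^*$ be the least number of parts in a certifying convex partition.

**Corollary 1 (Limits of efficient branching).** *Unless $\mathrm P=\mathrm{NP}$, the following hold for two-layer networks with $\ell_\infty$ uncertainty.*

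1. *For every fixed $p\ge2$, no polynomial-time algorithm finds a certifying branching tree with at most $n^{\gamma(p-1)}$ leaves whenever $p^*\le p$.*
2. *No polynomial-time algorithm approximates $p^*$ within a factor of $2^{n^\gamma}$.*
3. *No algorithm finds a certifying branching tree in time polynomial in the input length and $p^*$.*

*Proof.* For two layers, the value of a given branching tree can be computed in polynomial time. For the first assertion, run the algorithm on the network of Theorem 2 up to its time bound, and accept if it returns a certifying tree of the stated size. This decides Exact Cover.

For the other assertions, take $p=m$. The proof of Theorem 2 gives $p^*\le m$ in the solvable case. In the unsolvable case, every certifying branched cover has more than $m^{m-1}/2$ cells. Since $2^{n^\gamma}\le2^{\sqrt m}$, the stated approximation would distinguish the cases. An algorithm as in the third assertion would return a certifying tree in time polynomial in $m$ in the solvable case. For large $m$, no certifying tree of that size exists in the unsolvable case. ∎

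*Remark 2 (Stronger relaxations).* For input partitions, the second assertion of Theorem 2 survives three common strengthenings.

- **Exact bounds.** Lemma 5 shows that the exact second-layer preactivation intervals contain $0$.
- **Multi-neuron constraints.** The point (8) lies in the convex hull of the first layer's graph over the part, and it satisfies the second layer exactly. It is therefore feasible for the optimal layerwise relaxation of [10].
- **Semidefinite constraints.** The second moment matrix of $(1,x,z^{[1]}(x),0)$ under $\nu$ is feasible for the SDP of [6]. The input and first-layer constraints hold pointwise. In the second layer, $z\ge0$ and $z(z-\hat z)=0$ hold pointwise, and $z\ge\hat z$ holds in expectation. The activation intervals contain $0$ because every preactivation has mean zero.

The first assertion also persists when these relaxations use exact first-layer bounds, since (4) requires only $z\ge0$, $z\ge\hat z$ and the vanishing of inactive neurons.

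## VI. One-Layer Networks

We close with two constructions in the one-layer setting of [1]. The first shows that, for fixed $p$, the number $O(n^{p-1})$ of feasible leaves in Theorem 1 is optimal among trees that cut along rows of the weight matrix.

**Proposition 2 (Cost of weight-based cuts).** *For all $m\ge p\ge2$, there is a one-layer problem with $n=2pm$ neurons and $v_p=f^*$ such that every tree of preactivation splits that improves the unpartitioned LP has at least $\binom{m-1}{p-1}$ feasible leaves.*

*Proof.* Let $\delta=1/(2p)$. Let $\mathcal X$ consist of the matrices $x\in[0,1]^{p\times m}$ whose row sums are at least $\delta$ and whose total sum is at most $p-1/2$. Take the objective

$$\sum_{j,i}\big(\operatorname{ReLU}(2px_{ji}-2p+1)-\operatorname{ReLU}(x_{ji})\big).$$

The upper envelope of the first neuron over $x_{ji}\in[0,1]$ is $x_{ji}$. Thus every summand is nonpositive in the relaxation.

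Every input has a row of sum at most $1-\delta$. Partition $\mathcal X$ according to the first such row. On part $j$, the positively weighted neurons of row $j$ vanish, so the value is at most $-\delta$. The network attains $-\delta$ when one row has a single nonzero entry $\delta$ and every other row has a single nonzero entry $1$. Hence $v_p=f^*=-\delta$.

Consider a face of the cube that fixes at most $m-2$ coordinates, at most $p-2$ of them to $1$. Within this face and $\mathcal X$, any free coordinate can equal either $0$ or $1$. To see this, put $\delta$ on one other free coordinate in every row and zero on the remaining free coordinates. A part containing the intersection of the face with $\mathcal X$ therefore has the full range $[0,1]$ in each free coordinate. Its value is $0$, since the free and the fixed coordinates can all contribute zero. In particular, the unpartitioned value is $0$.

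Each preactivation split is a threshold on one coordinate. Descend through an improving tree while maintaining a face contained in the current coordinate box, starting with the whole cube. If one side of a split contains the face, take that side. Otherwise, choose a bit, fix the split coordinate to that bit, and take the corresponding side.

The descent cannot end after at most $m-2$ choices that include at most $p-2$ ones. It can therefore follow every string of length at most $m-1$ that ends with its $(p-1)$st one. There are $\binom{m-1}{p-1}$ such strings. None is a prefix of another, so they lead to disjoint subtrees. Each final face has a free coordinate in every row and thus meets $\mathcal X$. Hence each of these subtrees has a feasible leaf. ∎

The second construction shows that the optimal number of arbitrary convex parts is hard to approximate even for one layer.

**Proposition 3 (Partitioning contains coloring).** *From a graph $H$ on $m$ vertices, one can construct a one-layer problem with $2m$ neurons for which the least number of convex parts giving zero relaxation error is the chromatic number of $H$.*

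*Proof.* Let $\mathcal X$ be the probability simplex on the vertices, and let $H_v$ be the set of neighbors of $v$. Take the objective

$$m\sum_v\operatorname{ReLU}(2x_v-1)-\sum_v\operatorname{ReLU}\big(x_v-x(H_v)\big).$$

It equals $m-1$ at each vertex of the simplex.

Given color classes $V_1,\dots,V_k$, let $\mathcal P_j=\{x\in\mathcal X:x(V_j)>1/2\}$ for $j<k$, and let $\mathcal P_k$ be the remainder. These sets form a convex partition. On $\mathcal P_j$, the relaxed activation $\operatorname{ReLU}(2x_v-1)$ is at most $x_v$ for $v\in V_j$ and is zero otherwise. With $\sigma=1-x(V_j)$, we also have $x(H_v)\le\sigma$ for $v\in V_j$. The relaxed objective is therefore at most

$$m(1-\sigma)-(1-\sigma-|V_j|\sigma)\le m-1,$$

because either $|V_j|\le m-1$ or $\sigma=0$. Thus $f^*=m-1$ and the partition is exact.

Conversely, any cover with fewer parts than the chromatic number has a part containing the simplex vertices of two adjacent vertices of $H$. At their midpoint, the two corresponding positively weighted neurons can each take the relaxed value $1/2$. All other activations can take their true value $0$. This part has value at least $m$. ∎

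For every $\epsilon>0$, the chromatic number is NP-hard to approximate within $m^{1-\epsilon}$ [21]. The same factor therefore applies to the number of parts in an exact partition of a one-layer problem.

## VII. Conclusions

Matching the best $p$-part convex partition in polynomial time takes $n^{\Theta(p)}$ subproblems for each fixed $p\ge2$, unless $\mathrm P=\mathrm{NP}$. Recursive shaving attains this order at every depth. The lower bound applies already to two layers and two parts. When $p$ grows, it rules out any branching procedure whose running time is polynomial in the input length and the size of the best partition.

These are worst-case results, and two quantitative questions remain. The constant $\gamma$ is small and has not been optimized. For one-layer networks with arbitrary hyperplane cuts, a gap remains between Proposition 3 and Theorem 1.
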